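\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\begin{document}

\title{Almost automorphic motions in almost periodic systems: control sets and a $C^{0}$ closing lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For control systems and differential equations driven by an almost periodic flow, almost automorphic motions are shown to take over the role of periodic orbits. Under an accessibility condition they are dense in the interior of every control set. For equations in $\R^{d}$, $d\geq2$, a uniformly small almost periodic perturbation creates a hyperbolic almost automorphic solution near any chain recurrent point, and for a $C^{0}$-generic equation the almost automorphic solutions are dense in the chain recurrent set. In particular, a $C^{0}$-generic almost periodic equation with a bounded solution has an almost automorphic solution. An example with two frequencies in $\R^{3}$ shows that almost automorphy cannot be improved to almost periodicity, and that the generic statement is false in the $C^{1}$ topology.
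\end{abstract}

\section{Introduction\label{Section1}}

The aim of this paper is to find the motions which replace periodic orbits for nonautonomous control systems
\begin{equation}
\dot{x}(t)=f_{0}(\omega\cdot t,x(t))+\sum_{i=1}^{m}u_{i}(t)f_{i}(\omega\cdot t,x(t)),\quad u(t)\in U, \label{control}
\end{equation}
on a manifold $M$, and for differential equations
\begin{equation}
\dot{x}(t)=f(\omega\cdot t,x(t))\quad\text{in }\R^{d}. \label{ode}
\end{equation}
Here $(t,\omega)\mapsto\omega\cdot t$ is a minimal almost periodic flow on a compact metric space $\Omega$, for instance a Kronecker flow on a torus or the translation flow on the hull of almost periodic coefficients.

The problem arises in two places. For autonomous control systems, periodic controlled trajectories fill the interior of a control set under local accessibility, and much of the theory rests on this fact; cf. Colonius and Kliemann \cite[Chapters 3 and 4]{ColK00}. Colonius and Fabbri \cite{ColF25}, continuing Colonius and Wichtrey \cite{ColW09}, introduced control sets and chain control sets for (\ref{control}) and constructed control sets around continuous nonautonomous equilibria, which for our driving flows consist of almost periodic solutions. This leads to the converse question: which regular motions does an arbitrary control set contain?

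For differential equations the question is classical. By Massera's theorem \cite{Mas50}, a scalar or linear periodic equation with a bounded solution has a periodic solution. The almost periodic analogue is false, even for dissipative equations (Opial \cite{Opi61}, Fink and Frederickson \cite{FinF71}). Existence theorems for almost periodic solutions therefore need separation, stability or contraction; see Karafyllis and Krstic \cite{KarK26} for a recent one. The weaker notion of almost automorphy, due to Bochner \cite{Boc62} and Veech \cite{Vee65}, does occur in almost periodic equations (Johnson \cite{Joh81}), and Shen and Yi \cite{ShYi} showed that it is the appropriate one for scalar equations and for linearly stable minimal sets of strongly monotone systems. These arguments use an order on the state space. We are not aware of a corresponding result for general systems, in the spirit of Pugh's closing lemma and general density theorem \cite{Pug67} or of their $C^{0}$ versions \cite{CMN82}. Glendinning, J\"{a}ger, and Stark \cite[Section 1]{GJS09} raise the related question of what stands in for periodic orbits in quasi-periodically forced chaos.

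We prove four results. Theorem \ref{Theorem_control} shows that, under an accessibility condition, the almost automorphic points of the control flow are dense among the trajectories in the interior of any control set. Theorem \ref{Theorem_closing} is a closing lemma for (\ref{ode}) with $d\geq2$: near any chain recurrent point, a uniformly small feedback $g(\omega\cdot t,x)$ creates a hyperbolic almost automorphic solution. The feedback is continuous on $\Omega\times\R^{d}$, so the perturbed equation is again almost periodic and has no new frequencies. The main result is the general density theorem, Theorem \ref{Theorem_generic}: for $d\geq2$ and $C^{0}$-generic $f$, the almost automorphic solutions are dense in the chain recurrent set. In particular, \emph{a $C^{0}$-generic almost periodic equation which has a bounded solution has an almost automorphic solution.} No monotonicity, stability or dissipativity is assumed. Finally, Theorem \ref{Theorem_example} shows that both the notion of recurrence and the topology are the right ones. It gives a system with two frequencies in $\R^{3}$ whose small perturbations all have bounded solutions, although none has an almost periodic solution and the $C^{1}$-generic ones have no almost automorphic solution.

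The paper is organized as follows. Section \ref{sec:preli} collects the basic notions. Section \ref{sec:schedules} deals with the central difficulty: a trajectory which closes up in the state space does not close up in $\Omega$, so it cannot be repeated indefinitely. We find finitely many loops whose errors in $\Omega$ cancel when the loops are traversed in the order in which a straight line crosses the faces of a cubic lattice. Section \ref{sec:control} applies this to control sets. In Section \ref{sec:closing} the choice of the next loop is encoded in the state by a horseshoe, which turns the switching into a continuous feedback. Section \ref{sec:generic} proves the generic result and Section \ref{sec:example} presents the example.

Several ingredients are well known. The cutting sequences are the Sturmian and cubic billiard sequences \cite{AMST94}, the horseshoe is Smale's \cite{Sma65}, and almost automorphic orbits inside symbolic systems were studied, e.g., by Berger, Siegmund, and Yi \cite{BSY04}. The sources of the ideas in the example are given in Section \ref{sec:example}.

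\section{Preliminaries\label{sec:preli}}

In this section we fix the class of driving flows, give a criterion for almost automorphy, and recall the notions from \cite{ColF25} which are needed.

An \emph{almost periodic base} is a minimal equicontinuous flow on a compact metric space $\Omega$ with more than one point. Then $\Omega$ is a compact connected abelian group and $\omega\cdot t=\omega+0\cdot t$. We use a translation invariant metric $d$, so that the flow is isometric, and the maximum metric on products. With $\T=\R/\Z$, every nontrivial character $\theta:\Omega\to\T$ satisfies $\theta(\omega\cdot t)=\theta(\omega)+t/P$ for some $P\neq0$, called its period. A \emph{finite covering} of $\Omega$ is an almost periodic base $\widehat{\Omega}$ together with a continuous epimorphism $p:\widehat{\Omega}\to\Omega$ which has finite kernel and commutes with the flows. Passing to a finite covering amounts to admitting subharmonics.

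\begin{definition}
Let $x$ be a continuous function from $\R$ into a compact metric space.

(i) $x$ is almost automorphic if every real sequence has a subsequence $(t_{n})$ such that, for some function $y$, one has $x(t+t_{n})\to y(t)$ and $y(t-t_{n})\to x(t)$ for all $t\in\R$.

(ii) $x$ follows a point $\omega$ of an almost periodic base if $x$ is uniformly continuous and $\omega\cdot t_{n}\to\omega\cdot t$ implies $x(t_{n})\to x(t)$.
\end{definition}

A point of a flow is called almost automorphic if its orbit is relatively compact and is an almost automorphic function of time. The following criterion is standard; cf. \cite{Vee65}.

\begin{lemma}
\label{Lemma_follow}If $x$ follows a point $\omega$ of an almost periodic base, then $x$ is almost automorphic.
\end{lemma}

\begin{proof}
Pass to a subsequence such that $\omega\cdot t_{n}$ converges and $x(t_{n}+\cdot)\to y$ locally uniformly. Fix $t$ and $\varepsilon>0$. For all large $n$ and $l$, the point $\omega\cdot(t-t_{n}+t_{l})$ is so close to $\omega\cdot t$ that $x(t-t_{n}+t_{l})$ is within $\varepsilon$ of $x(t)$. For $l\to\infty$ one finds that $y(t-t_{n})$ is within $\varepsilon$ of $x(t)$.
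\end{proof}

For system (\ref{control}) we use the setting of \cite{ColF25}. The maps $f_{i}$ are continuous and $C^{1}$ in $x$, the set $U\subset\R^{m}$ is compact and convex, and $\mathcal{U}$ is the set of measurable controls $u:\R\to U$, which is compact and metrizable in the weak$^{\ast}$ topology. We assume that the solutions $\varphi(t,\omega,x,u)$ are unique and exist for all $t\in\R$. For $z=(\omega,x)$ put
\[
\psi(t,z,u)=(\omega\cdot t,\varphi(t,\omega,x,u)),\qquad\Phi_{t}(u,z)=(u(t+\cdot),\psi(t,z,u)).
\]
The control flow $\Phi$ on $\mathcal{U}\times\Omega\times M$ is continuous \cite[Section 2]{ColF25}.

A \emph{control set} is a nonvoid set $D\subset\Omega\times M$ which is maximal with the following two properties: from each $z\in D$ some forward trajectory remains in $D$, and $D\subset\cl\{\psi(t,z,u)\mid t\geq0,\ u\in\mathcal{U}\}$ for each $z\in D$. A trajectory segment with both ends in $D$ lies in $D$ \cite[Section 5]{ColF25}. Since $\psi(t,\cdot,u)$ is a homeomorphism, a segment with both ends in $\Int D$ lies in $\Int D$, where the interior is taken in $\Omega\times M$. The controllable set at time $T>0$ is
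\[
\mathbf{C}_{T}(\omega,x)=\{y\in M\mid\exists u\in\mathcal{U}:\varphi(T,\omega\cdot(-T),y,u)=x\}.
\]

\section{Almost automorphic schedules\label{sec:schedules}}

This section contains the combinatorial part of the proofs. It involves only the base.

Let $T_{1},\dots,T_{k}>0$. A \emph{schedule} $\sigma$ consists of switching times $s_{i}\in\R$ and labels $j_{i}\in\{1,\dots,k\}$, $i\in\Z$, with $s_{i+1}-s_{i}=T_{j_{i}}$. Schedules which differ by a shift of the index are identified. The schedule $\sigma\cdot t$ has switching times $s_{i}-t$ and the same labels. With local convergence of times and labels, the schedules form a compact metrizable flow $\mathcal{S}=\mathcal{S}(T_{1},\dots,T_{k})$, which is a suspension of the full shift on $k$ symbols.

\begin{proposition}
\label{Proposition_schedule}Let $\Omega$ be an almost periodic base and $\theta$ a character with period $P>0$. Let $\overline{\omega},\omega_{0}\in\Omega$ and $\delta>0$, and let $t_{0}<t_{1}<\cdots$ be times whose gaps are bounded and bounded away from zero. Then there are $k\in\N$, indices $n_{j}<n_{j}^{\prime}$, and positive integer multiples $T_{j}$ of $P$ with
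\begin{equation}
|T_{j}-(t_{n_{j}^{\prime}}-t_{n_{j}})|\leq\delta,\quad j=1,\dots,k, \label{durations}
\end{equation}
for which the following holds. There are a finite covering $p:\widehat{\Omega}\to\Omega$, an invariant dense $G_{\delta}$ set $R\subset\widehat{\Omega}$ with $\omega_{0}\in p(R)$, a constant $\theta_{0}\in\T$, and a continuous map $\sigma:R\to\mathcal{S}$ with $\sigma(\widehat{\omega}\cdot t)=\sigma(\widehat{\omega})\cdot t$, such that every label occurs in $\sigma(\widehat{\omega})$ and every switching time $s$ of $\sigma(\widehat{\omega})$ satisfies
\begin{equation}
\theta(p(\widehat{\omega})\cdot s)=\theta_{0}\quad\text{and}\quad d(p(\widehat{\omega})\cdot s,\overline{\omega}\cdot t_{n_{j}})\leq\delta\text{ for }j=1,\dots,k. \label{switch}
\end{equation}
\end{proposition}

\begin{proof}
Step 1. We reduce to a torus. The characters of $\Omega$ separate points and form a torsion-free group. Take a basis of a sufficiently large finitely generated subgroup containing $\theta$. This gives a homomorphism $\chi:\Omega\to\T^{k}$, a vector $q\in\Z^{k}$, and $\delta^{\prime}>0$ such that $\theta=\langle q,\chi\rangle$ and
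\[
\operatorname{dist}(\chi(\omega),\chi(\omega^{\prime}))<\delta^{\prime}\text{ implies }d(\omega,\omega^{\prime})<\delta.
\]
One has $\chi(\omega\cdot t)=\chi(\omega)+t\nu$, and the components of $\nu\in\R^{k}$ are rationally independent by minimality. Define linear maps on $\R^{k}$ by
\[
\Lambda w=P\langle q,w\rangle,\qquad\Pi w=w-(\Lambda w)\nu.
\]
Then $\Lambda\nu=1$, $\Pi\nu=0$, and $\langle q,\Pi w\rangle=0$ for all $w$. Fix $\eta>0$ such that $(k\Vert\Pi\Vert+2)\eta<\delta^{\prime}$ and such that $\Vert\Lambda\Vert\eta$ is smaller than $\delta$ and than all gaps $t_{n+1}-t_{n}$.

Step 2. We choose the durations. Write $t_{n}\nu=l_{n}+r_{n}$ with $l_{n}\in\Z^{k}$ and $r_{n}\in[0,1)^{k}$. Partition $[0,1)^{k}$ into finitely many sets of diameter less than $\eta$, and colour $n$ by the set containing $r_{n}$. If $n<n^{\prime}$ have the same colour, then
\begin{equation}
|l_{n^{\prime}}-l_{n}-(t_{n^{\prime}}-t_{n})\nu|<\eta. \label{return}
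\end{equation}
By Brown's lemma \cite{Bro71}, for every finite colouring of $\N$ there are a colour and a number $G$ such that this colour contains arbitrarily long increasing strings with gaps at most $G$. The vectors $l_{n^{\prime}}-l_{n}$, where $n<n^{\prime}\leq n+G$ have this colour, form a finite set $\mathcal{N}\subset\Z^{k}$. Summing along the strings and using (\ref{return}), one finds sums of elements of $\mathcal{N}$ within distance $\eta$ of $t\nu$ for arbitrarily large $t$. A finitely generated convex cone is closed, hence $\nu$ lies in the convex cone generated by $\mathcal{N}$.

By Carath\'{e}odory's theorem, $\nu$ is a positive combination of linearly independent elements $N_{j}=l_{n_{j}^{\prime}}-l_{n_{j}}$ of $\mathcal{N}$. There are exactly $k$ of them, since $\nu$ lies in no proper rational subspace. Let $N$ be the matrix with columns $N_{1},\dots,N_{k}$. Then $\beta:=N^{-1}\nu$ has positive and rationally independent components. Put $T_{j}:=\Lambda N_{j}\in P\Z$. By (\ref{return}), these numbers are positive and satisfy (\ref{durations}), and $|\Pi N_{j}|\leq\Vert\Pi\Vert\eta$.

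Step 3. We define the schedules. Call $b\in\R^{k}$ generic if no point of the line $b+\R\beta$ has two integer coordinates. The generic points form the complement of countably many hyperplanes. For generic $b$, let $m_{i}+[0,1)^{k}$, $m_{i}\in\Z^{k}$, $i\in\Z$, be the unit cubes met successively by $b+t\beta$. Each difference $m_{i+1}-m_{i}$ is a standard unit vector, say the one with index $j_{i}$. Hence the labels $j_{i}$ and the times
\[
s_{i}:=\Lambda N(m_{i}-b)
\]
form a schedule, in which every label occurs. It depends only on $b$ modulo $\Z^{k}$. Replacing $b$ by $b+t\beta$ replaces $s_{i}$ by $s_{i}-t$. The schedule is continuous on the set of generic points, because any finite string of cubes is unchanged by a small change of a generic $b$.

Let $\widehat{\Omega}$ be the closure of $\{(0\cdot t,t\beta)\mid t\in\R\}$ in $\Omega\times\T^{k}$, and let $p$ be the first projection. All $(\omega,a)\in\widehat{\Omega}$ satisfy $\chi(\omega)=Na$, so $p$ is a finite covering. The second projection is an epimorphism onto $\T^{k}$, hence open. Fix a point $(\omega_{0},a^{\prime})\in\widehat{\Omega}$. Choose $a_{0}\in\T^{k}$ such that $Na_{0}$ is within $\eta$ of $\chi(\overline{\omega}\cdot t_{n_{1}})$ and $a^{\prime}-a_{0}$ is generic. Let $R$ be the set of $(\omega,a)\in\widehat{\Omega}$ for which $b=a-a_{0}$ is generic, and let $\sigma(\omega,a)$ be the schedule of $b$.

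It remains to verify (\ref{switch}). Modulo $\Z^{k}$,
\[
\chi(\omega\cdot s_{i})-Na_{0}=N(b-m_{i})+s_{i}\nu=\Pi N(b-m_{i})=\Pi N(b+t\beta-m_{i})
\]
for every $t$. Pairing with $q$ gives the first assertion with $\theta_{0}=\langle q,Na_{0}\rangle$. For suitable $t$ one has $b+t\beta-m_{i}\in[0,1)^{k}$, so the right-hand side has norm at most $k\Vert\Pi\Vert\eta$. Since all $n_{j}$ have the same colour, $\chi(\omega\cdot s_{i})$ is within $(k\Vert\Pi\Vert+2)\eta<\delta^{\prime}$ of every $\chi(\overline{\omega}\cdot t_{n_{j}})$. This gives the second assertion.
\end{proof}

\section{Control sets\label{sec:control}}

We now show that every trajectory segment in the interior of a control set can be approximated by an almost automorphic motion.

\begin{theorem}
\label{Theorem_control}Consider system (\ref{control}) over an almost periodic base. Let $D$ be a control set with nonvoid interior and assume that
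\begin{equation}
\Int\mathbf{C}_{T}(\omega,x)\neq\emptyset\text{ for all }(\omega,x)\in\Int D\text{ and }T>0. \label{access}
\end{equation}
Let $z_{\ast}\in\Int D$, $u_{\ast}\in\mathcal{U}$, and $S\geq0$ satisfy $\psi(S,z_{\ast},u_{\ast})\in\Int D$, and let $O$ be a neighborhood of $z_{\ast}$. Then there is $(u,z)\in\mathcal{U}\times O$ with $u=u_{\ast}$ on $[0,S]$ such that $\psi(\R,z,u)$ lies in a compact subset of $\Int D$ and $t\mapsto\Phi_{t}(u,z)$ follows a point of a finite covering of $\Omega$.

In particular, the set
\[
\mathcal{D}=\{(u,z)\mid\psi(t,z,u)\in\Int D\text{ for all }t\in\R\}
\]
is nonvoid, and the almost automorphic points of the control flow are dense in it.
\end{theorem}

\begin{proof}
We may assume that $O$ is compact and that $O$ and $\psi(S,O,u_{\ast})$ lie in $\Int D$.

Step 1. We find a state which is exactly reachable from an open set. Choose $y\in M$ and a nonvoid open set $W_{0}\subset\Omega$ with $\cl W_{0}\times\{y\}\subset\Int D$. Choose $T_{\ast}>0$ so small that all backward trajectories of duration $T_{\ast}$ from this set remain in $\Int D$. Let $V$ run through a countable base of nonvoid open subsets of $M$. The sets $\{\omega\in W_{0}\mid V\subset\mathbf{C}_{T_{\ast}}(\omega,y)\}$ are closed in $W_{0}$ by compactness of $\mathcal{U}$, and they cover $W_{0}$ by (\ref{access}). By Baire's theorem one of them contains a nonvoid open set $W$ with $\cl W\subset W_{0}$. Then $O^{\prime}:=(W\cdot(-T_{\ast}))\times V$ is an open subset of $D$, and each of its points can be steered to $W\times\{y\}$ in time $T_{\ast}$.

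Step 2. Call $u\in\mathcal{U}$ a \emph{loop of length $T$ at $\omega$} if $\varphi(T,\omega,y,u)=y$ and there is $t\in[0,T-S]$ with
\[
\psi(t,(\omega,y),u)\in O\quad\text{and}\quad u(t+\cdot)=u_{\ast}\text{ on }[0,S].
\]
For fixed $T$ this is a closed condition on $(\omega,u)$.

Let $\omega\in\cl W$. By approximate controllability in $D$ we can steer $(\omega,y)$ into $\Int O$, apply $u_{\ast}$ for time $S$, and then steer into $O^{\prime}$ in positive time. The same control achieves this if $\omega$ and the final time are changed slightly. Appending a control from Step 1, we obtain $T\geq T_{\ast}$ with $\omega\cdot T\in W$ such that there is a loop of length $T^{\prime}$ at $\omega^{\prime}$ for all $(\omega^{\prime},T^{\prime})$ near $(\omega,T)$. By compactness of $\cl W$, finitely many values of $T$ suffice, and ``near'' can be taken to mean within a fixed distance $\delta>0$. We also require that the closed $\delta$-neighborhood of $W$ lies in $W_{0}$.

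Starting from some $\overline{\omega}\in W$ and iterating, we get times $0=t_{0}<t_{1}<\cdots$ with $\overline{\omega}\cdot t_{n}\in W$ and with only finitely many different gaps. Since the base flow is isometric, concatenation shows the following for all $n<n^{\prime}$: there is a loop of length $T^{\prime}$ at $\omega^{\prime}$ whenever
\begin{equation}
d(\omega^{\prime},\overline{\omega}\cdot t_{n})\leq\delta\quad\text{and}\quad|T^{\prime}-(t_{n^{\prime}}-t_{n})|\leq\delta. \label{loops}
\end{equation}

Step 3. Apply Proposition \ref{Proposition_schedule} to these data, with any $\theta$ and $\omega_{0}$. Let $W_{j}$ be the compact set of $\omega$ such that both $\omega$ and $\omega\cdot T_{j}$ are within $\delta$ of $\overline{\omega}\cdot t_{n_{j}}$. By (\ref{loops}) there are loops of length $T_{j}$ at every $\omega\in W_{j}$. Their trajectories begin and end in $\Int D$, and hence they fill a compact subset of $\Int D$. Since the loop condition is closed, one can select a loop $u_{j}(\omega)$ as a Borel function of $\omega\in W_{j}$ \cite[Theorem 18.18]{Kec95}.

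For $\widehat{\omega}\in R$, let $s_{i},j_{i}$ be the times and labels of $\sigma(\widehat{\omega})$. On $[s_{i},s_{i+1})$ use the loop $u_{j_{i}}(p(\widehat{\omega})\cdot s_{i})$, which is defined by (\ref{switch}). This yields a control on $\R$ and a trajectory which passes through $y$ at all times $s_{i}$. Let $F(\widehat{\omega})\in\mathcal{D}$ consist of this control and the extended state at time $0$. The map $F$ is Borel, has relatively compact range, and satisfies $F(\widehat{\omega}\cdot t)=\Phi_{t}F(\widehat{\omega})$.

The restriction of $F$ to some residual set $R^{\prime}\subset R$ is continuous \cite[Theorem 8.38]{Kec95}. Let $\mathcal{K}$ be the closure of the graph of this restriction. It is compact and has exactly one point over each point of $R^{\prime}$. It is also invariant: for fixed $t$, the set $R^{\prime}\cap R^{\prime}\cdot(-t)$ is dense in $R^{\prime}$, so the graph over it is dense in $\mathcal{K}$, and the time-$t$ map sends this graph into $\mathcal{K}$. Thus, for $\widehat{\omega}\in R^{\prime}$, the set $\mathcal{K}$ has exactly one point over each $\widehat{\omega}\cdot t$. Hence the orbit of $F(\widehat{\omega})$ follows $\widehat{\omega}$. By the definition of loops, a suitable point $(u,z)$ of this orbit has the asserted properties.

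The case $S=0$ shows that $\mathcal{D}\neq\emptyset$. Given $(v,z^{\prime})\in\mathcal{D}$, apply the result to $\Phi_{-S}(v,z^{\prime})$ with duration $2S$ and shift by $S$. For large $S$ and small $O$ this gives points of $\mathcal{D}$ arbitrarily close to $(v,z^{\prime})$, and they are almost automorphic by Lemma \ref{Lemma_follow}.
\end{proof}

\begin{remark}
\label{Remark_interior}Suppose that the sets reachable at each fixed positive time have nonvoid interior in $M$. Then every nonvoid compact set which is forward invariant for all controls contains a control set with nonvoid interior. Indeed, a minimal subset with these properties is a control set. All its fibers have interior points, so it has interior points by Baire's theorem.
\end{remark}

\section{A closing lemma\label{sec:closing}}

The controls in Theorem \ref{Theorem_control} need not be almost periodic. In this section we close trajectories of (\ref{ode}) without leaving the class of equations over $\Omega$. Throughout, $\Omega$ is an almost periodic base and $f:\Omega\times\R^{d}\to\R^{d}$ is continuous. Uniqueness of solutions is not needed.

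Fix a compact set $Q\subset\Omega\times\R^{d}$. An \emph{$\varepsilon$-solution along $\omega$} is a Lipschitz curve $\gamma$ such that $(\omega\cdot t,\gamma(t))$ stays within distance $\varepsilon$ of $Q$ and
\[
|\dot{\gamma}(t)-f(\omega\cdot t,\gamma(t))|\leq\varepsilon\text{ for almost all }t.
\]
Thus it is a trajectory of $\dot{x}=f+u$ with $|u|\leq\varepsilon$.

\begin{definition}
A point $(\omega,y)$ is chain recurrent in $Q$ if for every $\varepsilon>0$ there are $T\geq1$ with $d(\omega\cdot T,\omega)\leq\varepsilon$ and an $\varepsilon$-solution $\gamma:[0,T]\to\R^{d}$ along $\omega$ with $\gamma(0)=\gamma(T)=y$. The chain recurrent set of $f$ consists of the points which are chain recurrent in some compact set.
\end{definition}

\begin{lemma}
\label{Lemma_correct}For every $\varepsilon>0$ there is $\varepsilon^{\prime}\in(0,\varepsilon)$ with the following property. Let $\gamma:[0,T]\to\R^{d}$, $T\geq1$, be an $\varepsilon^{\prime}$-solution along $\omega$, and let $|T^{\prime}-T|$, $|a-\gamma(0)|$, $|b-\gamma(T)|$, and $d(\omega^{\prime},\omega)$ be at most $\varepsilon^{\prime}$. Then there is an $\varepsilon$-solution along $\omega^{\prime}$ on $[0,T^{\prime}]$ from $a$ to $b$.
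\end{lemma}

\begin{proof}
Add an affine function of $t$ to $\gamma(tT/T^{\prime})$. This changes time, position, and velocity by $O(\varepsilon^{\prime})$, uniformly in $T\geq1$. The assertion follows since the base flow is isometric and $f$ is bounded and uniformly continuous near $Q$.
\end{proof}

By this lemma, if a trajectory of (\ref{ode}) remains in $Q$ for $t\geq0$, then its limit points for $t\to\infty$ are chain recurrent in $Q$. The same holds for every point which is joined to itself, for all $\varepsilon,T>0$, by an uncontrolled $(\varepsilon,T)$-chain in $Q$ in the sense of \cite[Section 3]{ColF25}.

The next lemma realizes all concatenations of finitely many loops by a single time-periodic vector field. It is the only place where $d\geq2$ is used.

\begin{lemma}
\label{Lemma_horseshoe}Let $d\geq2$, let $y,v\in\R^{d}$, and let $T_{1},\dots,T_{k}$ be positive integer multiples of $P>0$. Let $\gamma_{j}:[0,T_{j}]\to\R^{d}$ be smooth, with $\gamma_{j}(t)=y+tv$ near $t=0$ and $\gamma_{j}(t)=y+(t-T_{j})v$ near $t=T_{j}$. For $\sigma\in\mathcal{S}$ put $\gamma_{\sigma}(t)=\gamma_{j_{i}}(t-s_{i})$ on $[s_{i},s_{i+1}]$. Then for every $\varepsilon>0$ there are a smooth vector field $X(t,x)$ with period $P$ in $t$, a number $r_{0}>0$, and solutions $x_{\sigma}$ of $\dot{x}=X(t-s_{0},x)$, $\sigma\in\mathcal{S}$, such that

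(i) $x_{\sigma}(0)$ is continuous in $\sigma$, and $x_{\sigma\cdot t}(0)=x_{\sigma}(t)$;

(ii) $|x_{\sigma}-\gamma_{\sigma}|+|\dot{x}_{\sigma}-\dot{\gamma}_{\sigma}|\leq\varepsilon$ on $\R$;

(iii) $X(t-s_{0},x_{\sigma}(t)+\xi)=\dot{x}_{\sigma}(t)+A_{\sigma}(t)\xi$ for $|\xi|\leq r_{0}$, where $\dot{\xi}=A_{\sigma}(t)\xi$ has an exponential dichotomy on $\R$ with constants independent of $\sigma$.
\end{lemma}

\begin{proof}
Step 1. We start with an affine horseshoe. Let $e_{1},e_{2}$ be the first two unit vectors and put
\[
c_{j}=\frac{j}{k+1},\qquad\mu=5(k+1),\qquad L=\operatorname{diag}(\mu,\mu^{-1},\dots,\mu^{-1}).
\]
Let $B=[-2/\mu,2/\mu]\times[-2,2]^{d-1}$. The boxes $c_{j}e_{1}+B$ are pairwise disjoint, and so are the boxes $c_{j}e_{2}+LB$. The map $F_{j}(z)=c_{j}e_{2}+L(z-c_{j}e_{1})$ sends $c_{j}e_{1}+B$ onto $c_{j}e_{2}+LB$.

For every sequence of labels $(j_{i})$ there is a unique bounded sequence with $z_{i+1}=F_{j_{i}}(z_{i})$. The first two coordinates of $z_{i}$ are
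\[
\sum_{n\geq0}\mu^{-n}c_{j_{i+n}}\quad\text{and}\quad\sum_{n\geq0}\mu^{-n}c_{j_{i-1-n}},
\]
and the others vanish. Both sums lie in $[0,1]$, so $z_{i}\in c_{j_{i}}e_{1}+\frac{1}{2}B$. Moreover, $z_{i}$ depends continuously on the labels.

Step 2. We separate the loops. After a $C^{1}$-small change of the curves, the points $\gamma_{j}(nP)$, $0<nP<T_{j}$, are distinct from each other and from $y$. Choose $l\in(0,P/4)$ so small that the $\gamma_{j}$ have their affine form on $[0,2l]$ and $[T_{j}-2l,T_{j}]$, and that for each $|t|\leq2l$ the points $y+tv$ and $\gamma_{j}(nP+t)$, $0<nP<T_{j}$, are pairwise distinct.

For small $\delta>0$ choose smooth curves $\widetilde{\gamma}_{j}$ at $C^{1}$-distance $O(\delta)$ from $\gamma_{j}$ with
\[
\widetilde{\gamma}_{j}=\gamma_{j}+\delta c_{j}e_{1}\text{ on }[0,2l],\qquad\widetilde{\gamma}_{j}=\gamma_{j}+\delta c_{j}e_{2}\text{ on }[T_{j}-2l,T_{j}].
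\]
The finitely many points $\widetilde{\gamma}_{j}(nP+t)$, $0\leq nP<T_{j}$, are then pairwise distinct for each $t\in[0,2l]\cup[P-2l,P]$. We can achieve this for all $t\in[0,P]$. To this end add $b(t)a_{j,n}$ to $\widetilde{\gamma}_{j}(nP+t)$, where $b\geq0$ is smooth and positive exactly on $(2l,P-2l)$, and the vectors $a_{j,n}\in\R^{d}$ have size $O(\delta)$. A coincidence of two points forces the difference of two of these vectors to lie on a fixed smooth curve. Since $d\geq2$, almost every choice avoids this.

Step 3. We transport the boxes. For $0<\lambda\leq1/\mu$ choose smooth positive diagonal matrices $D_{j}(t)$, $t\in[0,T_{j}]$, which equal $I$ on $[0,l]$, equal $\lambda I$ on $[2l,T_{j}-2l]$, and equal $L$ on $[T_{j}-l,T_{j}]$. On the two remaining intervals use convex interpolation, so that $D_{j}$ and $\dot{D}_{j}$ are bounded independently of $\lambda$ and $\delta$. Define
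\[
E_{j}(t,z)=\widetilde{\gamma}_{j}(t)+\delta D_{j}(t)(z-c_{j}e_{1}),\quad z\in c_{j}e_{1}+B,
\]
and let $B_{j}(t)$ be the image of $E_{j}(t,\cdot)$. Note that $E_{j}(0,z)=y+\delta z$ and $E_{j}(T_{j},z)=y+\delta F_{j}(z)$.

For $t\in[0,2l]$, the departing boxes $B_{j}(t)$ lie in the pairwise disjoint sets $y+tv+\delta(c_{j}e_{1}+B)$. The arriving boxes $B_{j}(T_{j}-t)$ lie in the pairwise disjoint sets $y-tv+\delta(c_{j}e_{2}+LB)$. All other boxes have diameter $O(\delta\lambda)$. Choose first $\delta$ and then $\lambda$ small. By Step 2, boxes $B_{j}(t)$ and $B_{j^{\prime}}(t^{\prime})$ with $t-t^{\prime}\in P\Z$ and $(j,t)\neq(j^{\prime},t^{\prime})$ are then disjoint, except that an initial box $B_{j}(0)$ may meet a final box $B_{j^{\prime}}(T_{j^{\prime}})$. For $t$ near $0$ or $T_{j}$ one has $\partial_{t}E_{j}=v$. Hence
\[
X(t,E_{j}(t,z)):=\partial_{t}E_{j}(t,z)
\]
is well defined on a compact subset of $(\R/P\Z)\times\R^{d}$, and near each point of this set it is the restriction of a smooth field. Extend $X$ by a partition of unity.

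Put $x_{\sigma}(t)=E_{j_{i}}(t-s_{i},z_{i})$ on $[s_{i},s_{i+1}]$. This is a solution satisfying (i), and (ii) holds for small $\delta$. By Step 1, the distance of $x_{\sigma}(t)$ from the boundary of its box is at least $r_{0}:=\delta\lambda/\mu$. On that box $X$ is affine in $x$, with the bounded diagonal linear part $\dot{D}_{j}D_{j}^{-1}$. The transition matrix over each interval $[s_{i},s_{i+1}]$ is $L$. This proves (iii).
\end{proof}

\begin{theorem}
\label{Theorem_closing}Consider equation (\ref{ode}) over an almost periodic base, with $d\geq2$ and $f$ continuous. Let $z$ be chain recurrent in the compact set $Q$, and let $\omega_{0}\in\Omega$ and $\varepsilon>0$. Then there are a continuous map $g:\Omega\times\R^{d}\to\R^{d}$ with compact support and $|g|<\varepsilon$, having as many continuous $x$-derivatives as $f$, and a solution $x:\R\to\R^{d}$ of
\[
\dot{x}=(f+g)(\omega_{0}\cdot t,x)
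\]
with the following properties.

(i) The trajectory $(\omega_{0}\cdot t,x(t))$ stays within $\varepsilon$ of $Q$ and comes within $\varepsilon$ of $z$.

(ii) The function $x$ follows a point $\widehat{\omega}_{0}$ over $\omega_{0}$ in a finite covering of $\Omega$. In particular, it is almost automorphic. Near the trajectory $f+g$ is affine in $x$, and the variational equation has an exponential dichotomy.

(iii) For every sufficiently small $r>0$ there is $\rho>0$ such that the following holds. If $h$ is continuous and $|h|\leq\rho$ on the closed $r$-neighborhood of the trajectory, then $\dot{x}=(f+g+h)(\omega_{0}\cdot t,x)$ has a solution within distance $r$ of $x$ on $\R$. If $h$ is also $\rho$-Lipschitz in $x$ there, this solution is unique and almost automorphic.

If $\Omega$ is a finite covering of a base $\Omega^{0}$ and $f$ is lifted from $\Omega^{0}\times\R^{d}$, then $g$ can be chosen as such a lift, too.
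\end{theorem}

\begin{proof}
Write $z=(\omega_{\ast},y)$ and $v=f(z)$.

Step 1. We claim that for every $\varepsilon_{1}>0$ there are $\overline{\omega}\in\Omega$, an $\varepsilon_{1}$-solution $\gamma$ along $\overline{\omega}$ on $[0,\infty)$, and times $t_{n}$ with bounded gaps $t_{n+1}-t_{n}\geq1$ such that $(\overline{\omega}\cdot t_{n},\gamma(t_{n}))$ is within $\varepsilon_{1}$ of $z$.

For $n\in\N$ take a $1/n$-solution $\zeta_{n}$ of duration $S_{n}\geq1$ as in the definition of chain recurrence, and extend it periodically. Consider all subsequential limits of pairs $(\omega_{\ast}\cdot s_{n},\zeta_{n}(s_{n}+\cdot))$, $s_{n}\in[0,S_{n}]$, in $\Omega\times C(\R,\R^{d})$. Since $\omega_{\ast}\cdot S_{n}\to\omega_{\ast}$, they form a nonvoid compact set which is invariant under time translation and consists of pairs $(\omega,\xi)$, where $\xi$ solves (\ref{ode}) and has its trajectory in $Q$. Let $\mathcal{M}$ be a minimal subset. It projects onto $\Omega$. Its fibers depend upper semicontinuously on $\omega$, so they are continuous at some $\omega_{1}$ by Fort's theorem \cite{For51}. Fix $(\omega_{1},\xi_{1})\in\mathcal{M}$ and put $y_{1}=\xi_{1}(0)$.

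Let $\varepsilon^{\prime}$ correspond to $\varepsilon_{1}$ in Lemma \ref{Lemma_correct}. For small $\eta\in(0,\varepsilon^{\prime}/4)$, every $\omega$ with $d(\omega,\omega_{1})<2\eta$ carries a pair $(\omega,\xi)\in\mathcal{M}$ with $|\xi(0)-y_{1}|<\varepsilon^{\prime}/2$. Choose $n>1/\eta$ and $s\in[0,S_{n}]$ such that $(\omega_{\ast}\cdot s,\zeta_{n}(s))$ is within $\eta$ of $(\omega_{1},y_{1})$. If $\eta$ is small enough, the closed curve $\zeta:=\zeta_{n}(s+\cdot)$ on $[0,S_{n}]$ is an $\varepsilon_{1}$-solution along every $\omega$ with $d(\omega,\omega_{1})<\eta$, because the base point is displaced by less than $3\eta$. It passes within $3\eta$ of $z$.

Start at such an $\omega$ and run through $\zeta$. The base point is then within $2\eta$ of $\omega_{1}$. Continue with a solution $\xi$ from $\mathcal{M}$ as above. By minimality, its trajectory comes within $\eta$ of $(\omega_{1},y_{1})$ after a time which is at least $1$ and uniformly bounded. By Lemma \ref{Lemma_correct} this piece can be replaced by an $\varepsilon_{1}$-solution from $\zeta(0)$ to $\zeta(0)$. Now we can run through $\zeta$ again. Repeating this proves the claim.

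Step 2. We construct the loops. Choose $\varepsilon_{2}\in(0,\varepsilon/8)$ such that every $3\varepsilon_{2}$-solution along $\omega_{\ast}$ is an $\varepsilon/2$-solution along all $\omega$ with $d(\omega,\omega_{\ast})\leq\varepsilon_{2}$. Let $\varepsilon_{1}\leq\varepsilon_{2}/2$ correspond to $\varepsilon_{2}$ in Lemma \ref{Lemma_correct}, and take it so small that $|f(\omega,y)-v|\leq\varepsilon_{2}$ for $d(\omega,\omega_{\ast})\leq4\varepsilon_{1}$.

Fix a character $\theta$ with period $P>0$. Apply Proposition \ref{Proposition_schedule} to the data of Step 1 with $\delta=\varepsilon_{1}$. At all switching times the base point is within $2\varepsilon_{1}$ of $\omega_{\ast}$, and hence $d(\omega_{\ast}\cdot T_{j},\omega_{\ast})\leq4\varepsilon_{1}$. Lemma \ref{Lemma_correct}, applied to $\gamma$ on $[t_{n_{j}},t_{n_{j}^{\prime}}]$, gives $\varepsilon_{2}$-solutions $\gamma_{j}$ along $\omega_{\ast}$ on $[0,T_{j}]$ from $y$ to $y$.

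Approximate $\dot{\gamma}_{j}$ in $L^{1}$ by a smooth function which has integral zero, equals $v$ near both ends, and stays within $2\varepsilon_{2}$ of $f(\omega_{\ast}\cdot t,\gamma_{j}(t))$. After integration we may assume that the $\gamma_{j}$ are $3\varepsilon_{2}$-solutions of the form required in Lemma \ref{Lemma_horseshoe}.

Choose $\widehat{\omega}_{0}\in R$ over $\omega_{0}$ and put $\sigma_{0}=\sigma(\widehat{\omega}_{0})$. Then $\gamma_{\sigma_{0}}$ is an $\varepsilon/2$-solution along $\omega_{0}$, and its trajectory is within $\varepsilon/2$ of $z$ at the switching times.

Step 3. We define the feedback. Apply Lemma \ref{Lemma_horseshoe} with an error so small that $x:=x_{\sigma_{0}}$ is a $3\varepsilon/4$-solution along $\omega_{0}$ and satisfies (i). Since $\sigma$ is continuous on $R$ and $x(t)=x_{\sigma(\widehat{\omega}_{0}\cdot t)}(0)$, the function $x$ follows $\widehat{\omega}_{0}$. The field
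\[
\widetilde{X}(\omega,x):=X\bigl(P(\theta(\omega)-\theta_{0}),x\bigr)
\]
is well defined and continuous on $\Omega\times\R^{d}$, and smooth in $x$. By (\ref{switch}), $\dot{x}(t)=\widetilde{X}(\omega_{0}\cdot t,x(t))$. Consequently $|\widetilde{X}-f|\leq3\varepsilon/4$ on the closure $K$ of the trajectory. Choose a continuous cut-off function $c:\Omega\times\R^{d}\to[0,1]$, smooth in $x$, which equals $1$ near $K$ and has compact support in $\{|\widetilde{X}-f|<\varepsilon\}$. Put
\[
g:=c\,(\widetilde{X}-f).
\]
Then $f+g=\widetilde{X}$ near $K$, and (ii) follows from Lemmas \ref{Lemma_follow} and \ref{Lemma_horseshoe}. If $f$ is lifted from $\Omega^{0}$, take for $\theta$ a character of $\Omega^{0}$ and choose $c$ on $\Omega^{0}\times\R^{d}$. This proves the last assertion.

Step 4. We prove (iii). Let $Y$ be the orbit closure of $(\widehat{\omega}_{0},\sigma_{0})$ in $\widehat{\Omega}\times\mathcal{S}$. For $(\widehat{\omega},\sigma^{\prime})\in Y$, small $r$, and $|\xi|\leq r$, the function $x_{\sigma^{\prime}}+\xi$ solves the perturbed equation along $p(\widehat{\omega})$ if and only if
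\[
\dot{\xi}=A_{\sigma^{\prime}}(t)\xi+h(p(\widehat{\omega})\cdot t,x_{\sigma^{\prime}}(t)+\xi).
\]
The Green operators of the dichotomies have norm at most some $\Gamma$ on bounded functions. Take $\rho=\min\{r,1/2\}/\Gamma$. The Schauder--Tychonoff theorem, applied in the compact-open topology, yields a solution with $|\xi|\leq r$ on $\R$.

If $h$ is $\rho$-Lipschitz, the fixed point map is a contraction in the supremum norm, so this solution is unique. By uniqueness and the Arzel\`{a}--Ascoli theorem, it depends continuously and equivariantly on $(\widehat{\omega},\sigma^{\prime})\in Y$. Hence the perturbed solution along $\omega_{0}$ follows $\widehat{\omega}_{0}$ as well.
\end{proof}

\section{Generic equations\label{sec:generic}}

Let $\mathcal{X}$ be the space of continuous maps $f:\Omega\times\R^{d}\to\R^{d}$. We give it either the topology of uniform convergence on compact sets or that of uniform convergence. Both are completely metrizable, and the proof below applies to both. Via $(t,x)\mapsto f(\omega_{0}\cdot t,x)$, the elements of $\mathcal{X}$ are the vector fields which are almost periodic in $t$, uniformly for $x$ in compact sets, with frequencies in the frequency module of $\Omega$.

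\begin{theorem}
\label{Theorem_generic}Let $\Omega$ be an almost periodic base, $\omega_{0}\in\Omega$, and $d\geq2$. For every $f$ in a residual subset of $\mathcal{X}$, the trajectories $(\omega_{0}\cdot t,x(t))$ of the almost automorphic solutions of
\begin{equation}
\dot{x}=f(\omega_{0}\cdot t,x) \label{ode0}
\end{equation}
are dense in the chain recurrent set of $f$. In particular, if such an equation has a solution which is bounded on $[0,\infty)$, then it has an almost automorphic solution.
\end{theorem}

\begin{proof}
Almost automorphic trajectories are recurrent, so they lie in the chain recurrent set. For an open set $O\subset\Omega\times\R^{d}$, let $\mathcal{C}$ be the set of $f$ with a chain recurrent point in $O$. Let $\mathcal{A}$ be the set of $f$ for which the trajectory of an almost automorphic solution of (\ref{ode0}) meets $O$. Since $\Omega\times\R^{d}$ has a countable base, it suffices to show that $\mathcal{C}\setminus\mathcal{A}$ is meager. With $\mathcal{G}=\Int\cl\mathcal{C}$, the set $\mathcal{C}\setminus\mathcal{G}$ is nowhere dense. So it remains to show that $\mathcal{A}$ is residual in $\mathcal{G}$, if $\mathcal{G}\neq\emptyset$.

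We use the Banach--Mazur game \cite[Theorem 8.33]{Kec95}. Two players alternately choose nonvoid open sets $\mathcal{G}\supset\mathcal{W}_{1}\supset\mathcal{V}_{1}\supset\mathcal{W}_{2}\supset\cdots$. If the second player can always force $\bigcap_{n}\mathcal{V}_{n}\subset\mathcal{A}$, then $\mathcal{A}$ is residual in $\mathcal{G}$.

Step 1. We describe the strategy. Put $\Omega_{0}=\Omega$. Together with $\mathcal{V}_{n}$, the second player chooses a finite covering $\Omega_{n}$ of $\Omega_{n-1}$, a point $\omega_{n}\in\Omega_{n}$ over $\omega_{n-1}$, and compact sets $Q_{n}$ and $N_{n}$ in $\Omega_{n}\times\R^{d}$ with $Q_{n}\subset\Int N_{n}$, such that

(a) for every $f\in\mathcal{V}_{n}$, equation (\ref{ode0}) has a solution with $(\omega_{n}\cdot t,x(t))\in Q_{n}$ for all $t\in\R$;

(b) for $|t|\leq n$, the fiber of $N_{n}$ over $\omega_{n}\cdot t$ has diameter less than $1/n$;

(c) for $n\geq2$, the set $N_{n}$ projects into $N_{n-1}$;

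(d) for some $t_{\ast}$, the part of $N_{1}$ over $\omega_{1}\cdot t_{\ast}$ projects into $O$.

For $n=1$, take $f\in\mathcal{W}_{1}\cap\mathcal{C}$ and a chain recurrent point in $O$. For $n\geq2$, take any $f\in\mathcal{W}_{n}$. By (a), its lift to $\Omega_{n-1}$ has a point which is chain recurrent in $Q_{n-1}$. In both cases apply Theorem \ref{Theorem_closing} over $\Omega_{n-1}$, with the base point $\omega_{n-1}$, with small $\varepsilon$, and with $g$ lifted from $\Omega$.

This gives $f+g\in\mathcal{W}_{n}$, a finite covering $\Omega_{n}$, and a solution $x_{n}$ which follows a point $\omega_{n}$ over $\omega_{n-1}$. Let $K_{n}$ be the closure of $\{(\omega_{n}\cdot t,x_{n}(t))\mid t\in\R\}$. It has exactly one point over each $\omega_{n}\cdot t$. For $n=1$ we have $(\omega_{0}\cdot t_{\ast},x_{1}(t_{\ast}))\in O$ for some $t_{\ast}$, and for $n\geq2$ the set $K_{n}$ projects into $\Int N_{n-1}$.

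Let $Q_{n}$ and $N_{n}$ be the closed $r$- and $2r$-neighborhoods of $K_{n}$. By compactness, (b), (c), and (d) hold for small $r$. By Theorem \ref{Theorem_closing}(iii), property (a) holds on some open neighborhood $\mathcal{V}_{n}\subset\mathcal{W}_{n}$ of $f+g$.

Step 2. We show that the strategy wins. Let $f\in\bigcap_{n}\mathcal{V}_{n}$. By (c), the solutions provided by (a) are uniformly bounded. A subsequence converges locally uniformly to a solution $x$ of (\ref{ode0}) with
\[
(\omega_{n}\cdot t,x(t))\in N_{n}\text{ for all }n\in\N\text{ and }t\in\R.
\]
The inverse limit of the $\Omega_{n}$ is an almost periodic base containing the point $\omega_{\infty}=(\omega_{n})$. Suppose that $\omega_{\infty}\cdot t_{i}\to\omega_{\infty}\cdot t$. For every $n$, each limit point of $(x(t_{i}))$ lies in the fiber of $N_{n}$ over $\omega_{n}\cdot t$. By (b) it equals $x(t)$. Thus $x$ follows $\omega_{\infty}$ and is almost automorphic. By (d) its trajectory meets $O$, so $f\in\mathcal{A}$.

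The last assertion holds because a forward bounded trajectory has chain recurrent limit points.
\end{proof}

\section{An example with two frequencies\label{sec:example}}

This section shows that the preceding results cannot be improved in two respects. The example is built on a nontrivial circle bundle. Topological obstructions to continuous invariant sections over torus translations are well known; see, e.g., Duarte and Klein \cite{DuaK17}. Avila and Krikorian \cite{AviK15} study the dynamics, including minimality, of linear cocycles which are not homotopic to a constant. In the proof of Lemma \ref{Lemma_circle}, Step 1 expresses the absence of mode-locking (cf. Bjerkl\"{o}v and J\"{a}ger \cite{BjeJ09}), and Step 3 adapts an argument on contractible arcs from the theory of groups acting on the circle (cf. Ghys \cite{Ghy01}).

Let $\Omega=\T^{2}$ with $\omega\cdot t=\omega+t\nu$, where $\nu_{1},\nu_{2}$ are rationally independent. Let $n:\T^{2}\to\mathbb{S}^{2}$ be a smooth map of degree one, and let $\dot{n}$ be its derivative along the flow. The circle bundle
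\[
E=\{(\omega,x)\in\T^{2}\times\R^{3}\mid x\perp n(\omega),\ |x|=1\}
\]
has Euler number $2$. We use on it the parallel transport induced from $\mathbb{S}^{2}$, and we measure angles $\vartheta$ in full turns.

Write $x=\zeta+s\,n(\omega)$ with $\zeta\perp n(\omega)$, and put $r=|\zeta|$. Choose a smooth function $\alpha$ which is constant near $0$, positive on $[0,1)$, and satisfies $r\alpha(r)=1-r$ for $r\geq1/2$. Choose a smooth function $\beta$ which vanishes for $r\leq1/4$ and equals $1$ for $r\geq1/2$. Define
\begin{equation}
f_{\ast}(\omega,x)=(n\times\dot{n})\times x+\alpha(r)\zeta+\bigl(1-\beta(r)(1+s)\bigr)n. \label{example}
\end{equation}
The first term is a rigid rotation which carries $n$ along and acts by parallel transport on $n^{\perp}$. In the frame moving with it, and with $w=(r-1,s)$, the equation reads $\dot{\vartheta}=0$, $\dot{w}=-w$ on the region $r\geq1/2$.

Let $\mathcal{X}^{1}$ be the Banach space of maps $g:\T^{2}\times\R^{3}\to\R^{3}$ such that $g$ and $D_{x}g$ are continuous and bounded, with norm $\sup|g|+\sup\Vert D_{x}g\Vert$.

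\begin{theorem}
\label{Theorem_example}For the field (\ref{example}) there is $\kappa>0$ with the following properties.

(i) The system $\dot{x}=f_{\ast}(\omega\cdot t,x)+u(t)$, $|u(t)|\leq\kappa$, has a compact forward invariant set. It has a control set with nonvoid interior and satisfies (\ref{access}). It has no almost periodic solution for any $\omega$ and any control. In particular, for continuous $g$ with $|g|\leq\kappa$, the equations $\dot{x}=(f_{\ast}+g)(\omega\cdot t,x)$ have bounded solutions but no almost periodic solution.

(ii) For every $g$ in a residual subset of the open $\kappa$-ball of $\mathcal{X}^{1}$, none of the equations $\dot{x}=(f_{\ast}+g)(\omega\cdot t,x)$, $\omega\in\T^{2}$, has an almost automorphic solution.
\end{theorem}

The proof of (ii) rests on a controllability lemma. Let $\mathcal{Y}$ be the space of continuous functions $a:E\to\R$ with continuous derivative $\partial_{\vartheta}a$ along the fibers, normed by $\max\{\sup|a|,\sup|\partial_{\vartheta}a|\}$. Each $a\in\mathcal{Y}$ defines a flow on $E$ whose angular velocity relative to parallel transport is $a$.

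\begin{lemma}
\label{Lemma_circle}Let $a\in\mathcal{Y}$, let $O\subset E$ be nonvoid and open, and let $\varepsilon>0$. Then there is $v\in\mathcal{Y}$ with $\Vert v\Vert\leq\varepsilon$ such that every orbit of the flow of $a+v$ meets $O$.
\end{lemma}

\begin{proof}
Along a base orbit use a parallel frame and lift the angle to $\R$. We consider
\[
\dot{\vartheta}=a(t,\vartheta)+v(t,\vartheta).
\]
Here a \emph{control} $v$ is piecewise continuous in $t$ with values in $C^{1}(\T)$ and satisfies $|v|,|\partial_{\vartheta}v|\leq\varepsilon$. Under any control, the length of an arc changes in time $t$ by a factor between $e^{-Ct}$ and $e^{Ct}$, where $C=\Vert a\Vert+\varepsilon$. Denote by $\vartheta^{c}$ the solutions for the constant $v=c$.

Step 1. We claim that for every $c>0$ there is $L>0$ such that, for all base points and all common initial angles,
\begin{equation}
\vartheta^{c}(t)-\vartheta^{-c}(t)\geq1\text{ for }t\geq L. \label{turn}
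\end{equation}
Take a continuous section of $E$ over the circle $\omega_{\lambda}=(0,\lambda)$, $\lambda\in[0,1]$, and move it with the flow of $a$. Let $\Theta(t,\lambda)$ be the angle through which the moved section turns, relative to parallel transport, between $\omega_{0}\cdot t$ and $\omega_{\lambda}\cdot t$. In time $T=l/|\nu_{1}|$, $l\in\N$, the circle sweeps out the torus $l$ times. The change of its holonomy is the integral of the curvature, so $|\Theta(T,1)-\Theta(0,1)|=2l$.

Fix a large $N\in\N$ and take $l=2N$. Then for some $i$ the function $\Delta(t)=\Theta(t,(i+1)/N)-\Theta(t,i/N)$ satisfies $|\Delta(T)-\Delta(0)|>3$. Let $\vartheta(t)$ be the orbit of the section over $\omega_{i/N}$. Then $\widetilde{\vartheta}=\vartheta+\Delta$ is the orbit over $\omega_{(i+1)/N}$, transported along segments of length $1/N$. Since $a$ is uniformly continuous and the curvature is bounded, $\widetilde{\vartheta}$ solves the equation of $\vartheta$ up to an error at most $c$, if $N$ was chosen large enough.

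Now compare both $\vartheta$ and $\widetilde{\vartheta}$ with the solutions for $v=\pm c$. The displacement of a lifted circle homeomorphism varies by less than $1$. Hence, for every initial angle over $\omega_{i/N}$,
\[
\vartheta^{c}(T)-\vartheta^{-c}(T)\geq|\Delta(T)-\Delta(0)|-2>1.
\]
The difference also exceeds $1$ over a neighborhood of $\omega_{i/N}$, and every base orbit enters this neighborhood within a bounded time. The inequalities $\vartheta^{c}\geq\vartheta^{-c}$ and $\vartheta^{c}\geq\vartheta^{-c}+1$ persist in forward time. This proves (\ref{turn}).

From now on let $L$ belong to $c=\varepsilon$. By the intermediate value theorem, any point can be steered by a constant control to any point of the fiber at any prescribed time $t\geq L$.

Step 2. We claim that there is $\eta_{1}>0$ such that every nondegenerate arc $G$ has, under a suitable control, length at least $\eta_{1}$ for all large $t$.

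A circle diffeomorphism has derivative $1$ somewhere. Thus for every $T$ there is an uncontrolled solution $\vartheta_{\ast}$ with $\int_{L}^{L+T}\partial_{\vartheta}a(t,\vartheta_{\ast}(t))\,dt=0$. Steer an endpoint of $G$ to $\vartheta_{\ast}(L)$, and then apply the control $v=\frac{\varepsilon}{2\pi}\sin2\pi(\vartheta-\vartheta_{\ast}(t))$. There is $\eta_{0}>0$, depending only on $a$ and $\varepsilon$, with
\[
\partial_{\vartheta}(a+v)(t,\vartheta)\geq\partial_{\vartheta}a(t,\vartheta_{\ast}(t))+\varepsilon/2\quad\text{for }|\vartheta-\vartheta_{\ast}(t)|\leq\eta_{0}.
\]
If the length stays below $\eta_{0}$ on $[L,L+T]$, it is at least $e^{-CL+\varepsilon T/2}|G|$ at the end. Hence the length is at least $\eta_{0}$ at some time in $[L,L+T]$, where $T$ depends only on a lower bound for $|G|$. Restart the procedure at that time. The length is then at least $\eta_{0}$ at a sequence of times with uniformly bounded gaps, and the claim follows.

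Step 3. Fix $\eta>0$. Call a closed arc in a fiber \emph{rigid} if its length remains at least $\eta$ for all $t\geq0$ under all controls. Limits of rigid arcs are rigid, and so are their controlled forward images. We claim that no arc of length less than $1$ is rigid.

Suppose that such an arc exists, and apply Step 2 to its complement. Since forward base orbits are dense, every fiber then contains a rigid arc of length at most $1-\eta_{1}$. Steering for time $L$, we see that every point of $E$ is the left endpoint of a rigid arc of length at most $1-\eta_{2}$, where $\eta_{2}=\eta_{1}e^{-CL}$.

Put $\eta_{3}=\frac{1}{2}e^{-C}\min\{\eta,\eta_{2}\}$ and $c=\frac{\varepsilon}{2\pi}\sin\pi\eta_{3}$. For an arc with midpoint $\vartheta_{m}$ and length $\ell\in[\eta_{3},1-\eta_{3}]$, the function
\[
v(\vartheta)=-c\,\frac{\sin2\pi(\vartheta-\vartheta_{m})}{\sin\pi\ell}
\]
obeys the control bounds. It equals $c$ at the left endpoint and $-c$ at the right endpoint.

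Start with a rigid arc of length at most $1-\eta_{2}$ and apply this control, adapted to the moving arc, for unit time. This is possible because the length stays in $[\eta,1-\eta_{2}e^{-C}]$. If the resulting arc is longer than $1-\eta_{2}$, replace it by a rigid arc of length at most $1-\eta_{2}$ with the same left endpoint. Then repeat. The left endpoint moves as a solution $\vartheta^{c}$. The right endpoint stays below $\vartheta^{-c}+1$, where $\vartheta^{-c}(0)=\vartheta^{c}(0)$. This contradicts Step 1, and the claim is proved.

Step 4. There are $\ell_{0}>0$ and a nonvoid open set $W\subset\T^{2}$ such that $O$ contains an open arc of length $\ell_{0}$ over each point of $W$. Choose $L^{\prime}$ such that every base orbit is in $W$ at some time in $[L,L^{\prime}]$, and put $\eta=\frac{1}{2}\ell_{0}e^{-CL^{\prime}}$.

Fix $\omega\in W$ and such an arc over $\omega$. By Step 3 its complement can be made shorter than $\eta$, and by Step 1 it can then be steered into $O$. Thus there is a control on an interval $[0,T]$ under which every point over $\omega$ lies in $O$ at time $0$ or at time $T$. After a small change in $L^{1}$, the control is continuous in $t$ and vanishes near both ends.

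The orbit segment $\omega\cdot[0,T]$ is embedded in $\T^{2}$. Using a cut-off in a thin flow box, extend the control to $v\in\mathcal{Y}$ with $\Vert v\Vert\leq\varepsilon$. The points whose orbits under $a+v$ meet $O$ form an open invariant set containing the fiber over $\omega$. Hence this set contains all nearby fibers, and by minimality of the base it equals $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem_example}]
(i) For small $\kappa$ the set $\{|w|\leq1/4\}$ is forward invariant. The controls act in all directions, so the reachable and controllable sets at positive times have nonvoid interior. Remark \ref{Remark_interior} gives a control set with nonvoid interior.

For small $\kappa$, the derivative $\dot{r}$ is bounded below by a positive constant on $1/4\leq r\leq1/2$. If a solution has $r<1/2$ at some time, then $r\leq1/4$, and hence $\dot{s}\geq1-\kappa$, for all sufficiently negative times. Such a solution is unbounded. Therefore every solution which is bounded on $\R$ satisfies $r\geq1/2$ and $|\dot{w}+w|\leq\kappa$, and hence $|w|\leq\kappa$.

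Suppose that a solution $x$ is almost periodic. Approximate it within $1/4$ by a trigonometric polynomial. Passing to the closure of the joint linear flow, one gets a torus $\T^{k}$, an affine surjection $\pi:\T^{k}\to\T^{2}$, and a continuous map $\T^{k}\to\R^{3}$ whose component orthogonal to $n\circ\pi$ never vanishes. Thus the pullback $\pi^{\ast}E$ is trivial. This is impossible, since the Euler class of $E$ is nonzero and $\pi^{\ast}:H^{2}(\T^{2};\Z)\to H^{2}(\T^{k};\Z)$ is injective. The assertion on $g$ follows by regarding $g(\omega\cdot t,x(t))$ as a control.

(ii) Let $\mathcal{B}$ be the open $\kappa$-ball of $\mathcal{X}^{1}$. For $g\in\mathcal{B}$ let $E_{g}$ be the compact invariant set of points whose solutions are bounded on $\R$. In the moving frame, on $|w|\leq1/2$, the equation has the form
\[
\dot{\vartheta}=g_{1}(t,\vartheta,w),\qquad\dot{w}=-w+g_{2}(t,\vartheta,w),
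\]
where $g_{1},g_{2}$ and their first derivatives in $(\vartheta,w)$ are $O(\kappa)$. We use the integral manifold theorem (Hale \cite{Hal61}, Yi \cite{Yi93}) in the following form. For sufficiently small $\kappa$, the solutions which remain in $|w|\leq1/2$ for all times fill the graph of a function $w=w(t,\vartheta)$. If the derivatives of $g_{1},g_{2}$ in $(\vartheta,w)$ up to order four are bounded, then the $\vartheta$-derivatives of this function up to order three are bounded in terms of these bounds.

It follows that $(\omega,x)\mapsto(\omega,\zeta/r)$ is a homeomorphism from $E_{g}$ onto $E$. We write its inverse as $(\omega,e)\mapsto(\omega,H(\omega,e))$ and use it to view the flow on $E_{g}$ as a flow on $E$.

For a nonvoid open set $O\subset E$, let $\mathcal{B}_{O}$ be the set of $g\in\mathcal{B}$ for which every orbit of this flow meets $O$. It is open, since a limit of bounded solutions avoiding $O$ is a bounded solution avoiding $O$.

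To see that $\mathcal{B}_{O}$ is dense, we may start from a $g$ which is smooth in $x$ for $|x|\leq3$, with jointly continuous derivatives. Then $H$ is continuous and has bounded $\vartheta$-derivatives up to order three. Hence $\partial_{\vartheta}H$ and $\partial_{\vartheta}^{2}H$ are continuous on $E$, and the flow on $E$ is given by some $a\in\mathcal{Y}$. Take $v$ from Lemma \ref{Lemma_circle} and a smooth function $c$ with $c=1$ on $|w|\leq1/8$ and $c=0$ on $|w|\geq1/4$. Define
\[
g^{\prime}(\omega,x)=g(\omega,x)+c(w)\,v(\omega,\zeta/r)\,\partial_{\vartheta}H(\omega,\zeta/r).
\]
The added term has norm $O(\varepsilon)$ in $\mathcal{X}^{1}$ and is tangent to the fibers of $E_{g}$. For small $\varepsilon$ we therefore have $g^{\prime}\in\mathcal{B}$ and $E_{g^{\prime}}=E_{g}$, and the new flow on $E$ is that of $a+v$. Thus $g^{\prime}\in\mathcal{B}_{O}$.

Letting $O$ run through a countable base, we find that $E_{g}$ is minimal for all $g$ in a residual subset of $\mathcal{B}$. Suppose that such a $g$ admits an almost automorphic solution. This gives an almost automorphic point of $E_{g}$. By Veech's structure theorem \cite{Vee65}, this point is alone in its fiber over an equicontinuous factor of $E_{g}$. Hence continuous eigenfunctions of the flow separate it from all other points.

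On the other hand, let $F:E\to\T$ be continuous with $F(z\cdot t)=F(z)+\lambda t$. Since the Euler class is nonzero, the Gysin sequence shows that $H^{1}(\T^{2};\Z)\to H^{1}(E;\Z)$ is onto. So $F$ differs from a character of $\T^{2}$ by a continuous real function taken modulo $1$. This function is bounded and is affine along orbits. It is therefore invariant, and by minimality it is constant. Thus every eigenfunction is constant on the circles of $E$, which is a contradiction.
\end{proof}

\begin{remark}
By Theorems \ref{Theorem_generic} and \ref{Theorem_example}, a small perturbation of (\ref{example}) has almost automorphic solutions if it is generic in the uniform topology, and has none if it is generic in the $C^{1}$ topology. Thus Pugh's general density theorem does not carry over to almost periodic equations with almost automorphic solutions in place of periodic orbits. We have not decided whether the feedback in Theorem \ref{Theorem_closing} can be made $C^{1}$-small if hyperbolicity is given up, nor what happens $C^{1}$-generically for $d=2$. The proofs use equicontinuity of the base, so they do not cover the general minimal flows admitted in \cite{ColF25}.
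\end{remark}

\end{document}
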